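# A Short Proof of the Rényi Guarantee for Multiple Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Mansour, Mohri, and Rostamizadeh [10]: a single distribution weighted combination of source hypotheses satisfies a Rényi divergence loss bound for all target distributions at once. Earlier proofs smooth the combining rule, perturb a normalized map of the simplex, and then control both perturbations. We instead let the weight of each source be an exponential of its excess loss. No perturbation is needed, and the analysis of the fixed point takes one line. We also show that a direct parity count can replace Brouwer's theorem, which gives a proof with no topological input. Finally, we show that any proof of the guarantee also proves that two-player games have Nash equilibria.

## 1 Introduction

In *multiple source adaptation*, a learner holds $k$ hypotheses $h_1,\ldots,h_k$, where $h_i$ has loss at most $\epsilon$ on a source distribution $Q_i$. It must combine them into a hypothesis that is accurate on a target distribution $P$, which it may not know. A *distribution weighted combination* does so by averaging the values $h_i(x)$ with coefficients proportional to $z_iQ_i(x)$, for some weight vector $z$.

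Mansour, Mohri, and Rostamizadeh [9] introduced these rules. They proved that, for any $\delta>0$, a smoothed rule of this kind has loss at most $\epsilon+\delta$ on every mixture of the sources. Their subsequent paper [10, Theorem 5] extends this to arbitrary targets: there is one such rule $h$ with

$$\mathcal L_P(h,f)\le\big[d_\alpha(P\|\mathcal Q)(\epsilon+\delta)\big]^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}\qquad\text{for all }P\text{ and all }\alpha>1. \tag{1}$$

Here $f$ is the target function, $M$ bounds the loss, and $d_\alpha(P\|\mathcal Q)$ is the exponentiated Rényi divergence from $P$ to the set of mixtures.

The passage from mixtures to arbitrary targets is Hölder's inequality, so the difficulty lies in the existence of the weights. The simplest earlier proof that we know is the fixed point argument of [9], as presented by Hoffman, Mohri, and Zhang [6, 7]. Cortes et al. [3] omit the smoothing when all densities are positive everywhere. Recent convex formulations [4, 15] optimize over larger classes of rules and obtain different bounds.

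Our proof asks for weights that satisfy $z_i=e^{g_i(z)/\tau}$, where $g_i(z)$ is the excess loss that $z$ produces on source $i$. The weighted sum of the excess losses is always zero, so such weights satisfy $\sum_i z_i\ln z_i=0$. This forces $z_i\le k$, and hence $g_i(z)\le\tau\ln k$ for every source.

Several ingredients are borrowed. The convexity step and the use of Brouwer's theorem come from [9], and the Hölder step from [10]. Self-consistent exponential weights are the device behind the logit equilibria of McKelvey and Palfrey [11]. In economic terms, identity (3) below is Walras's law, and Lemma 2 is an approximate form of the excess demand lemma [5]. The only non-elementary result that we use without proof is Brouwer's theorem, and Section 4 removes it.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with the earlier one. The two sections after it are complements on which that proof does not depend: Section 4 gives the combinatorial variant, and Section 5 the connection with games.

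## 2 Preliminaries

### 2.1 Multiple Source Adaptation Problem

The input space $\mathcal X$ is finite or countable, and $f,h_1,\ldots,h_k$ are real functions on it. The loss $L$ is non-negative and convex in its first argument. We assume that $L(h_i(x),f(x))\le M$ for all $i$ and $x$, where $M>0$. These conditions are implied by those of [10]. We write

$$\mathcal L_P(h,f)=\mathrm E_{x\sim P}[L(h(x),f(x))],\qquad \epsilon_i=\mathcal L_{Q_i}(h_i,f)\le\epsilon .$$

For a non-negative vector $z\in\mathbb R^k$, let $Q_z=\sum_i z_iQ_i$ and

$$h_z(x)=\sum_{i=1}^k\frac{z_iQ_i(x)}{Q_z(x)}\,h_i(x),$$

with $h_z(x)=0$ where $Q_z(x)=0$. Multiplying $z$ by a positive constant does not change $h_z$. Let $\Delta$ be the probability simplex of $\mathbb R^k$ and let $\mathcal Q=\{Q_\mu:\mu\in\Delta\}$. The smoothed rule of [9, 10] is

$$h_{\lambda,\eta}(x)=\sum_{i=1}^k\frac{\lambda_iQ_i(x)+(\eta/k)U(x)}{Q_\lambda(x)+\eta U(x)}\,h_i(x),\qquad \lambda\in\Delta,\ \eta\ge0,$$

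where $U$ is uniform on $\mathcal X$. For our purposes $U$ can be any distribution of full support. Note that $h_{\lambda,0}=h_\lambda$.

### 2.2 Rényi Divergence

For $\alpha\in(1,\infty]$, put $\gamma=1-1/\alpha$. When the support of $P$ lies in that of $Q$, the exponentiated Rényi divergence is

$$d_\alpha(P\|Q)=\mathrm E_Q\big[(P/Q)^\alpha\big]^{\frac1{\alpha-1}},\qquad d_\infty(P\|Q)=\sup_{Q(x)>0}\frac{P(x)}{Q(x)}.$$

Otherwise it is infinite, and a bound with an infinite divergence is vacuous. We set $d_\alpha(P\|\mathcal Q)=\inf_{\mu\in\Delta}d_\alpha(P\|Q_\mu)$. The following change of measure is from [10], and we include its proof.

**Lemma 1** *If $L(h(x),f(x))\le M$ on the support of $Q$, then $\mathcal L_P(h,f)\le[d_\alpha(P\|Q)\,\mathcal L_Q(h,f)]^\gamma M^{1/\alpha}$.*

**Proof:** Assume that the divergence is finite, and let $u(x)=L(h(x),f(x))$. By Hölder's inequality,

$$\mathrm E_P[u]=\mathrm E_Q[(P/Q)\,u]\le d_\alpha(P\|Q)^\gamma\;\mathrm E_Q[u^{1/\gamma}]^\gamma .$$

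It remains to use $u^{1/\gamma}\le M^{1/\gamma-1}u$. ∎

## 3 Multiple Source Adaptation Guarantees

### 3.1 Excess Losses

Let $z\in(0,\infty)^k$, so that $Q_z>0$ on the union $S$ of the supports of the sources. For $x\in S$, convexity gives

$$L(h_z(x),f(x))\;\le\;\ell_z(x):=\sum_{j=1}^k\frac{z_jQ_j(x)}{Q_z(x)}\,L(h_j(x),f(x))\;\le\;M. \tag{2}$$

Define the *excess loss* on source $i$ by

$$g_i(z)=\sum_{x\in S}Q_i(x)\,\ell_z(x)-\epsilon_i\;\in[-M,M].$$

The terms of this sum are continuous in $z$ and bounded by $MQ_i(x)$, so $g_i$ is continuous. By the definition of $\ell_z$, we have $\sum_{x\in S}Q_z(x)\ell_z(x)=\sum_jz_j\epsilon_j$, that is,

$$\sum_{i=1}^k z_i\,g_i(z)=0. \tag{3}$$

### 3.2 Unknown Target Distribution

The next lemma is the whole existence argument. It uses Brouwer's theorem [1]: a continuous map of a closed cube of $\mathbb R^k$ into itself has a fixed point.

**Lemma 2** *For any $\delta>0$, there is $z\in(0,\infty)^k$ such that $g_i(z)<\delta$ for all $i$.*

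**Proof:** Let $\tau=\delta/k$ and $g=(g_1,\ldots,g_k)$. The continuous map $v\mapsto g(e^{v_1/\tau},\ldots,e^{v_k/\tau})$ sends $[-M,M]^k$ into itself, so it has a fixed point $v$. With $z_i=e^{v_i/\tau}$, this reads $g_i(z)=\tau\ln z_i$. By (3) and the inequality $t\ln t\ge t-1$,

$$0=\sum_i z_i\ln z_i\ge\sum_i z_i-k .$$

Thus $z_i\le k$ and $g_i(z)\le\tau\ln k<\delta$ for all $i$. ∎

We can now prove the main theorem, in a form that keeps track of the individual losses $\epsilon_i$.

**Theorem 3** *For any $\delta>0$, there is $\lambda\in\Delta$ such that, for $\eta=0$ and for all sufficiently small $\eta>0$, the following holds for every distribution $P$, every $\alpha\in(1,\infty]$, and every $\mu\in\Delta$:*

$$\mathcal L_P(h_{\lambda,\eta},f)\le\Big[d_\alpha(P\|Q_\mu)\Big(\sum_i\mu_i\epsilon_i+\delta\Big)\Big]^{\gamma}M^{\frac1\alpha}.$$

*In particular, $h_{\lambda,\eta}$ satisfies (1).*

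**Proof:** Let $\lambda$ be the vector of Lemma 2, scaled to lie in $\Delta$. Then $\mathrm E_{Q_i}[\ell_\lambda]<\epsilon_i+\delta$ for all $i$. At each point of $S$, the coefficients of $h_{\lambda,\eta}$ tend to those of $h_\lambda$ as $\eta\to0$. By bounded convergence, these $k$ strict inequalities therefore persist for small $\eta$ when $\ell_\lambda$ is formed with the coefficients of $h_{\lambda,\eta}$.

By convexity, as in (2), the loss of $h_{\lambda,\eta}$ is then at most $M$ on $S$, and

$$\mathcal L_{Q_\mu}(h_{\lambda,\eta},f)=\sum_i\mu_i\,\mathcal L_{Q_i}(h_{\lambda,\eta},f)\le\sum_i\mu_i\epsilon_i+\delta .$$

Lemma 1 gives the stated bound. To obtain (1), use $\epsilon_i\le\epsilon$ and take the infimum over $\mu$. ∎

The guarantee for a known target [10, Theorem 2] needs no fixed point. Take $\mu$ minimizing $d_\alpha(P\|Q_\mu)$ and discard the sources with $\mu_i=0$. Then (2) and (3) give $\mathcal L_{Q_\mu}(h_\mu,f)\le\epsilon$, and Lemma 1 gives (1) for this $P$ and $\alpha$, with $h=h_\mu$ and $\delta=0$.

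### 3.3 Comparison with the Earlier Proof

The argument of [9, 6, 7] works on the closed simplex, at whose boundary $h_z$ can be discontinuous. Writing $\mathcal L_i(z)=\mathcal L_{Q_i}(h_{z,\eta},f)$, it has five steps.

1. Smooth the rule by $\eta U$ to restore continuity.
2. Introduce a second parameter $\eta'$ and apply Brouwer's theorem to
$$z\mapsto\Big(\frac{z_i\mathcal L_i(z)+\eta'/k}{\sum_jz_j\mathcal L_j(z)+\eta'}\Big)_{i\le k}.$$
3. Check that the fixed point has no zero coordinate, and divide by $z_i$ to obtain $\mathcal L_i(z)\le\sum_jz_j\mathcal L_j(z)+\eta'$.
4. Bound this average by $\epsilon$ plus the error caused by the smoothing.
5. Choose $\eta$ and $\eta'$ so that the two errors add up to at most $\delta$.

In Lemma 2, the unknown is the vector of excess losses, which lies in a cube simply because the loss is bounded. The weights are exponentials, so they never reach the boundary. The two perturbations, the normalization of the map, the positivity check, and the estimate of the smoothing error all disappear. The parameter $\eta$ occurs in Theorem 3 only so that the statement of [10] is recovered literally.

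The conclusion is also somewhat stronger. The unsmoothed rule suffices whatever the supports of the sources, and its loss on source $i$ is below $\epsilon_i+\delta$, rather than only below $\epsilon+\delta$.

## 4 Discrete Weights

This section proves Lemma 2 without Brouwer's theorem, continuity, or compactness, by restricting the weights to powers of a number close to one. The lemma that we need is a variant of Sperner's lemma [14] on the triangulation used by Kuhn [8]. Its proof uses standard parity techniques, and its application follows the approach of Scarf [13].

Let $e_1,\ldots,e_k$ be the unit vectors and $\mathbf 1$ their sum. Fix $R\ge0$. Call a labeling $c\colon\mathbb Z^k\to\{1,\ldots,k\}$ *admissible* if, for all $n$,

$$c(n+\mathbf 1)=c(n)\qquad\text{and}\qquad n_{c(n)}\ge\max_jn_j-R .$$

**Lemma 4** *An admissible labeling takes all $k$ values on some set $n+\{0,1\}^k$.*

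**Proof:** Assume $k\ge2$, since the case $k=1$ is trivial. A *vertex* is a point of $\mathbb Z^k$ modulo $\mathbf 1$. A *cell* is the cycle of $k$ vertices obtained by starting at a vertex and adding each unit vector once, in some order. The coordinate sums modulo $k$ determine the cyclic order of its vertices. A *facet* is a cell with one vertex deleted. Each facet lies in exactly two cells, which differ in the order of the two steps next to the deleted vertex. A cell is *full* if it carries all $k$ labels. We show that the number of full cells is odd.

If $n$ is a vertex of a full cell, every label $i$ occurs at some $n'\in n+\{0,1\}^k$, so $n_i\ge n'_i-1\ge\max_jn_j-R-1$. Hence the full cells of all admissible labelings lie in one finite set $V$ of vertices.

Changing the label of one vertex $v$ from $a$ to $b\ne a$ preserves the parity of the number of full cells. To see this, call a facet a *door* if it contains $v$ and its other $k-2$ vertices carry exactly the labels other than $a$ and $b$. Consider a cell with a door. It has exactly one door if its remaining vertex is labeled $a$ or $b$, and exactly two otherwise. Each door lies in two cells, so the number of cells with exactly one door is even. These are precisely the cells through $v$ that are full before or after the change, and none is full at both times.

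Now let $c_0(n)$ be the least index of a largest coordinate of $n$. This labeling is admissible, and changing $c$ into $c_0$ on $V$, one vertex at a time, preserves admissibility. It therefore suffices to show that $c_0$ has exactly one full cell.

Under $c_0$, a step $e_j$ either keeps the label or changes it to $j$. In a full cell, every step changes the label. Exactly one of the $k$ steps raises the largest coordinate, and each of the others must lower the label. Starting with the raising step, the steps are thus $e_k,e_{k-1},\ldots,e_1$, and each brings its coordinate to the same maximal value. The cell is therefore $0,\ e_k,\ e_k+e_{k-1},\ \ldots,\ e_k+\cdots+e_2$, which is indeed full. ∎

**Second proof of Lemma 2:** Let $q=1+\delta/(2M)$. For $n\in\mathbb Z^k$, put $z=(q^{n_1},\ldots,q^{n_k})$, and let $c(n)$ be the least index $i$ that maximizes $z_i(\delta/2-g_i(z))$. By (3), these $k$ numbers sum to $(\delta/2)\sum_jz_j$. For $i=c(n)$, it follows that

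$$g_i(z)<\frac\delta2\qquad\text{and}\qquad z_i\Big(\frac\delta2+M\Big)\ge\frac{\delta}{2k}\max_jz_j .$$

Since $g$ is invariant under scaling, $c$ is admissible with $R=\log_q\big(k(1+2M/\delta)\big)$.

Take $n$ from Lemma 4 and let $z$ be its weight vector. For each $i$, there is then $z'$ with $z\le z'\le qz$ coordinatewise and $g_i(z')<\delta/2$. The definition of $\ell_z$ gives $\ell_z\le q\,\ell_{z'}\le\ell_{z'}+\delta/2$. Thus $g_i(z)<\delta$. ∎

## 5 Two-Player Games

One might hope to prove (1) from convexity alone, for instance by the minimax theorem. This section shows that any such argument would also prove Nash's theorem for general two-player games. From that theorem, McLennan and Tourky [12] derive the fixed point theorem of Kakutani, and hence that of Brouwer, by elementary means. The construction adapts the encoding of games as Leontief economies due to Codenotti et al. [2].

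**Proposition 5** *Suppose that, for finite $\mathcal X$, Boolean hypotheses, the absolute loss, and any $\delta>0$, some $h_{\lambda,\eta}$ with $\lambda\in\Delta$ and $\eta\ge0$ satisfies (1). Then it follows, with no fixed point theorem, that every finite two-player game has a Nash equilibrium.*

**Proof:** Let $A$ and $B$ be the $m\times n$ payoff matrices, rescaled to have entries in $[1,2]$. Set $k=m+n$, $\theta=1/(2k)$, and

$$C=\begin{pmatrix}\theta J&A\\ B^\top&\theta J\end{pmatrix},$$

where each $J$ is a square block of ones. On $\mathcal X=\{0,1,\ldots,k\}$, let $Q_i(x)=\theta C_{ix}$ for $x\ge1$, with the remaining mass at $0$. Let $f=0$ and let $h_i$ be the indicator of $\{i\}$, so that $\epsilon=\theta^2$.

Take $h_{\lambda,\eta}$ satisfying (1) with $\delta=s\theta^2$, where $0<s\le1$. Put $y_x=h_{\lambda,\eta}(x)/\theta\ge0$ for $x\ge1$. Choosing $P=Q_i$ and letting $\alpha\to\infty$ gives $(Cy)_i\le1+s$. Every column of $C$ has an entry at least $1$, so $y_x\le2$. The definition of $h_{\lambda,\eta}$ now yields

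$$y_x(\lambda^\top C)_x-\lambda_x=\frac{\eta}{\theta(k+1)}\,(2-y_x)\ge0 .$$

Letting $s\to0$ along a convergent subsequence, we obtain $\lambda\in\Delta$ and $y\ge0$ with $Cy\le\mathbf 1$ and $y_x(\lambda^\top C)_x\ge\lambda_x$ for all $x$. Summing gives $1\le\lambda^\top Cy\le1$. Thus $y_x(\lambda^\top C)_x=\lambda_x$ for all $x$, and $(Cy)_i=1$ whenever $\lambda_i>0$. As $C$ is positive, $y$ and $\lambda$ have the same support. So $y\ne0$, and $(Cy)_i=1$ whenever $y_i>0$.

Write $y=(p,r)\in\mathbb R^m\times\mathbb R^n$, so that

$$Cy=\big(\theta\|p\|_1\mathbf 1+Ar,\ \ B^\top p+\theta\|r\|_1\mathbf 1\big).$$

If $r=0$, then $\theta\|p\|_1=1$ and every entry of $B^\top p$ exceeds $1$, a contradiction. Likewise $p\ne0$. Finally, $p$ is supported on largest entries of $Ar$, and $r$ on largest entries of $B^\top p$. Hence $(p/\|p\|_1,\ r/\|r\|_1)$ is a Nash equilibrium. ∎

## 6 Conclusion

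The Rényi guarantee for an unknown target follows from one identity for the excess losses, a fixed point in a cube, and Hölder's inequality. Smoothing is unnecessary, and the resulting rule comes within $\delta$ of each source hypothesis on its own domain. A finite parity count can replace the fixed point theorem, and the reduction from two-player games explains why a tool of one of these kinds is to be expected.
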